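\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\Lz}{\mathsf{L}_{\vz}}
\newcommand{\Rz}{\mathsf{R}_{\vz}}
\newcommand{\Fz}{\mathsf{F}_{\vz}}
\newcommand{\Kfun}{K_{Q,\vz}}
\newcommand{\Kset}{\mathcal{K}_{Q,\vz}}
\newcommand{\Gibbs}{P^{(Q,\lambda)}_{\boldsymbol{\Theta}|\boldsymbol{Z}=\vz}}
\newcommand{\KL}[2]{D\left(#1 \,\|\, #2\right)}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Empirical Risk Minimization with Relative Entropy Regularization: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical risk minimization problem with relative entropy regularization (ERM-RER) is considered for a $\sigma$-finite reference measure and an empirical risk that may be infinite. A theorem of Perlaza, Bisson, Esnaola, Jean-Marie, and Rini states that, whenever the partition function is finite, the Gibbs probability measure is the only solution. This theorem is proved here from the sign of the logarithm and one integration over the models. Optimality, uniqueness, and the existence of the objective are obtained together. No functional derivative, Jensen's inequality, or change of measure is used, and the nonnegativity of relative entropy is a consequence instead of an ingredient. The underlying scalar inequality is classical and goes back to Gibbs. It is written in a form that covers vanishing densities and infinite risks without separate arguments.
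\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{egularizing} empirical risk minimization (ERM) by a relative entropy replaces the search for one model with the search for a probability measure on the models. The resulting problem, known as ERM-RER, depends on a reference measure. A probability measure as reference gives information-risk minimization~\cite{zhang}, while the counting and Lebesgue measures give regularization by discrete and differential entropy. Perlaza, Bisson, Esnaola, Jean-Marie, and Rini~\cite{source} treat all these cases together by allowing any $\sigma$-finite reference. Their study rests on \cite[Theorem~3]{source}, which identifies a Gibbs probability measure as the unique solution whenever its partition function is finite.

Three approaches to results of this kind are relevant here. The first is variational. In \cite[Appendix~C]{source}, the Gateaux differential of a Lagrangian is calculated by dominated convergence and set to zero, and uniqueness is drawn from a separate theorem on the convexity of relative entropy. See also \cite[Lemma~1]{variations}. The second, which is the usual short proof, is a change of measure. The objective is rewritten in terms of the relative entropy with respect to the Gibbs measure, and the information inequality is invoked with its equality case. For probability references, see \cite[Proposition~1.4.2]{dupuis} and, recently, \cite[Lemma~1]{mcalinn} and \cite[Corollary~9]{dymetman}. For $\sigma$-finite references, the required identity appears in \cite[Section~2]{leonardpath} and \cite[Lemma~3]{variations}. The third is pointwise. Gibbs \cite[Chapter~XI]{gibbs} compares two densities through the inequality $ue^{u}+1-e^{u}\geqslant 0$, with $u$ the logarithm of their ratio. L\'eonard uses the same inequality, in Fenchel's form and with limiting conventions at the boundary, to obtain the dual representation of relative entropy. See \cite[Proposition~3.1]{leonardgirsanov} and \cite[Proposition~2.2]{leonardpath}.

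The proof in this paper belongs to the third approach, and the works of Gibbs and L\'eonard are the closest to it. The contribution of each model to the objective is written as the integral of a marginal cost, from zero up to the density given to that model. The marginal cost changes sign at the Gibbs density, and the theorem follows by integrating over the models. Reading an inequality off an area in this way is the device behind Young's inequality~\cite{young} and the bathtub principle \cite[Theorem~1.14]{liebloss}. The whole theorem is thereby proved with the same two steps that an elementary proof of the information inequality alone requires, so the reduction made in the second approach disappears. With respect to Gibbs's argument, the gain is small. No new inequality is claimed, and for positive densities the two proofs differ essentially by a change of variable. The variable used here lets the same lines prove the theorem in the full generality of~\cite{source}.

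Section~\ref{SecERM} formulates the problem. Section~\ref{SecSolution} contains the theorem and its complete proof, followed by two corollaries and a discussion of the boundary of the hypothesis. Section~\ref{SecConclusions} compares the proof with earlier ones. The appendices serve only the discussion of the boundary and play no part in the proof of the theorem.

\section{The ERM and ERM-RER Problems}\label{SecERM}

The setting and most of the notation are taken from~\cite{source}. A model $\vt$ in a set $\mathcal{M}\subseteq\mathbb{R}^d$ gives a pattern $x\in\mathcal{X}$ the label $f(\vt,x)\in\mathcal{Y}$. Errors are measured by a loss $\ell:\mathcal{Y}\times\mathcal{Y}\to[0,+\infty]$ that vanishes on the diagonal. For a fixed dataset $\vz=((x_1,y_1),\ldots,(x_n,y_n))$, the ERM problem asks for a minimizer of the \emph{empirical risk}
\begin{equation}\label{EqL}
\Lz(\vt)=\frac{1}{n}\sum_{i=1}^{n}\ell\left(f(\vt,x_i),y_i\right).
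\end{equation}

\subsection{Notation and Assumptions}

The function $\Lz:\mathcal{M}\to[0,+\infty]$ is Borel measurable, and the \emph{reference measure} $Q$ is a $\sigma$-finite Borel measure on $\mathcal{M}$. The set of probability measures that are absolutely continuous with respect to $Q$ is written $\mathcal{P}_Q$. For $P\in\mathcal{P}_Q$, the letter $p$ stands for a version of $\frac{\mathrm{d}P}{\mathrm{d}Q}$ with values in $[0,+\infty)$. Logarithms are natural, $0\log 0=0$, $0\cdot(+\infty)=0$, and $\exp(-\infty)=0$.

The proof of the theorem uses the monotonicity of the integral in the following form. If $u$ is measurable, $v$ is real-valued and $Q$-integrable, and $u\geqslant v$, then $\int u\dd Q$ exists in $(-\infty,+\infty]$ and
\begin{equation}\label{EqMonotone}
\int u\dd Q\geqslant\int v\dd Q,
\end{equation}
with equality if and only if $u=v$ almost everywhere with respect to $Q$. See \cite[Sections~1.5 and~1.6]{ash}.

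\subsection{Regularization by Relative Entropy}

The expected empirical risk of $P\in\mathcal{P}_Q$ and its relative entropy with respect to $Q$ are
\begin{IEEEeqnarray}{rCl}
\Rz(P)&=&\int p\,\Lz\dd Q,\mbox{ and}\label{EqR}\\
\KL{P}{Q}&=&\int p\log p\dd Q.\label{EqD}
\end{IEEEeqnarray}
For a \emph{regularization factor} $\lambda>0$, the objective in~\cite{source} is
\begin{equation}\label{EqSum}
\Rz(P)+\lambda\KL{P}{Q}.
\end{equation}
If $Q$ has infinite mass, the integral in~\eqref{EqD} may equal $-\infty$ or fail to exist, and then~\eqref{EqSum} may be undefined. Both terms are therefore placed under one integral sign.

\begin{definition}[ERM-RER Problem]\label{DefProblem}
The ERM-RER problem with parameters $Q$ and $\lambda$ is the minimization over $P\in\mathcal{P}_Q$ of
\begin{equation}\label{EqF}
\Fz(P)\triangleq\int\left(p\,\Lz+\lambda\,p\log p\right)\mathrm{d}Q.
\end{equation}
\end{definition}

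By additivity of the integral, $\Fz(P)$ equals~\eqref{EqSum} whenever the latter is defined as an extended real. Hence, Definition~\ref{DefProblem} neither removes a competing measure nor changes the value of one.

\section{Solving the ERM-RER Problem}\label{SecSolution}

The statement involves the \emph{log-partition function}, defined for $t<0$ by
\begin{equation}\label{EqK}
\Kfun(t)=\log\int\exp\left(t\,\Lz(\vt)\right)\mathrm{d}Q(\vt),
\end{equation}
and the set
\begin{equation}\label{EqKset}
\Kset=\left\{s>0:\Kfun\left(-\tfrac{1}{s}\right)<+\infty\right\}.
\end{equation}
As in~\cite{source}, the function $\Kfun$ takes values in $\mathbb{R}\cup\{+\infty\}$. This excludes only the case in which $\Lz=+\infty$ almost everywhere, where the integral in~\eqref{EqK} vanishes and no Gibbs measure exists.

For $\lambda\in\Kset$, consider the real $k\triangleq\Kfun\left(-\frac{1}{\lambda}\right)$ and the function $g:\mathcal{M}\to[0,+\infty)$ given by
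\begin{equation}\label{EqG}
g(\vt)\triangleq\exp\left(-k-\frac{1}{\lambda}\Lz(\vt)\right).
\end{equation}
From~\eqref{EqK}, it holds that $\int g\dd Q=1$. Thus, $g$ is the Radon-Nikodym derivative with respect to $Q$ of a measure $\Gibbs\in\mathcal{P}_Q$, the \emph{Gibbs probability measure}. The following theorem is \cite[Theorem~3]{source}, together with the optimal value.

\begin{theorem}\label{TheoMain}
Let $\lambda\in\Kset$. For all $P\in\mathcal{P}_Q$, the integral in~\eqref{EqF} exists and satisfies
\begin{equation}\label{EqMain}
\Fz(P)\geqslant-\lambda\Kfun\left(-\frac{1}{\lambda}\right),
\end{equation}
with equality if and only if $P=\Gibbs$. That is, $\Gibbs$ is the unique solution to the ERM-RER problem.
\end{theorem}

\begin{IEEEproof}
Fix $\vt\in\mathcal{M}$. For all $t\in[0,+\infty)$, let
\begin{IEEEeqnarray}{rCl}
H(t)&\triangleq&\int_0^t\left(\Lz(\vt)+\lambda k+\lambda\log s\right)\mathrm{d}s\label{EqArea}\\
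&=&t\,\Lz(\vt)+\lambda\,t\log t+\lambda(k-1)t,\label{EqClosed}
\end{IEEEeqnarray}
where~\eqref{EqClosed} uses $\int_0^t\log s\dd s=t\log t-t$. By~\eqref{EqG}, the integrand in~\eqref{EqArea} is negative for $0<s<g(\vt)$ and positive for $s>g(\vt)$. Hence, $t=g(\vt)$ is the only minimizer of $H$, and substituting~\eqref{EqG} into~\eqref{EqClosed} gives the minimum $-\lambda g(\vt)$. The choice $t=p(\vt)$ shows that, everywhere on $\mathcal{M}$,
\begin{equation}\label{EqPointwise}
p\,\Lz+\lambda\,p\log p\;\geqslant\;\lambda(p-g)-\lambda k\,p,
\end{equation}
with equality exactly where $p=g$.

Since $p$ and $g$ both integrate to one, the right-hand side of~\eqref{EqPointwise} is $Q$-integrable, with integral $-\lambda k$. By~\eqref{EqMonotone}, $\Fz(P)$ exists and is at least $-\lambda k$, with equality if and only if $p=g$ almost everywhere, that is, $P=\Gibbs$.
\end{IEEEproof}

These lines apply as written to a model with $\Lz(\vt)=+\infty$. There, $g(\vt)=0$, the integrand in~\eqref{EqArea} is $+\infty$, and $H(0)=0$ is the only finite value of $H$.

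The proof also explains the form of the solution. A probability density bounds a region $\{(\vt,s):0<s<p(\vt)\}$ of unit area. Up to an additive constant, the objective charges each point $(\vt,s)$ of this region the price $\Lz(\vt)+\lambda\log s$. The cheapest region of unit area consists of all points whose price is below some level. Solving $\Lz(\vt)+\lambda\log s=-\lambda k$ for $s$ gives~\eqref{EqG}, and the requirement of unit area determines $k$.

\subsection{Two Consequences}

If $Q$ is a probability measure and $\Lz$ is identically zero, then $k=0$ and $g=1$. In this case, Theorem~\ref{TheoMain} becomes the information inequality.

\begin{corollary}\label{CorInformation}
If $Q$ is a probability measure, then all $P\in\mathcal{P}_Q$ satisfy $\KL{P}{Q}\geqslant0$, with equality if and only if $P=Q$.
\end{corollary}

The next corollary compares the negligible sets of the solution with those of the reference measure.

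\begin{corollary}\label{CorEquivalence}
Let $\lambda\in\Kset$. The measures $Q$ and $\Gibbs$ have the same negligible sets if and only if $\Lz$ is finite almost everywhere with respect to $Q$.
\end{corollary}

\begin{IEEEproof}
A measurable set is negligible for $\Gibbs$ if and only if $g$ vanishes $Q$-almost everywhere on it. By~\eqref{EqG}, the function $g$ vanishes exactly where $\Lz=+\infty$.
\end{IEEEproof}

The finiteness condition is not stated in \cite[Lemma~3]{source}, but it is needed. If $Q$ is uniform on two models with empirical risks $0$ and $+\infty$, the solution gives probability one to the first.

\subsection{The Boundary of the Hypothesis}

This subsection shows that reading the objective as in~\eqref{EqF} affects the solution for at most one value of $\lambda$. For such a value, the theorem cannot be stated with~\eqref{EqSum} alone.

\begin{lemma}\label{LemmaFinite}
Let $\lambda\in\Kset$. The sum in~\eqref{EqSum} is defined at $P=\Gibbs$ if and only if $\Rz\big(\Gibbs\big)<+\infty$. This condition holds if $\lambda$ is not the largest element of $\Kset$. In particular, it holds for all $\lambda>0$ if $Q$ is finite.
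\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppFinite}.
\end{IEEEproof}

Under the condition of Lemma~\ref{LemmaFinite}, Theorem~\ref{TheoMain} shows that $\Gibbs$ is the unique minimizer of~\eqref{EqSum} among all measures in $\mathcal{P}_Q$ for which~\eqref{EqSum} is defined. The following example shows that the condition can fail.

\begin{example}\label{ExEndpoint}
Let $Q$ be the Lebesgue measure on $\mathcal{M}=[e,+\infty)$, let $\lambda=1$, and let $\Lz(\theta)=\log\theta+2\log\log\theta$. Then $k=0$ and $g(\theta)=\frac{1}{\theta(\log\theta)^2}$, so that $\lambda\in\Kset$. However,
\begin{equation}
\Rz\left(\Gibbs\right)\geqslant\int_e^{+\infty}\frac{\mathrm{d}\theta}{\theta\log\theta}=+\infty.
\end{equation}
\end{example}

The next lemma applies both to this situation and to regularization factors outside $\Kset$.

\begin{lemma}\label{LemmaSequence}
For all $\lambda>0$, there exists a sequence of measures $P_m\in\mathcal{P}_Q$, with $\Rz(P_m)$ and $\KL{P_m}{Q}$ finite, such that
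\begin{equation}\label{EqLimit}
\lim_{m\to+\infty}\Fz(P_m)=-\lambda\Kfun\left(-\frac{1}{\lambda}\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppSequence}.
\end{IEEEproof}

Suppose that, in Example~\ref{ExEndpoint}, the measures for which~\eqref{EqSum} is undefined were discarded or given the value $+\infty$. By Lemma~\ref{LemmaSequence} and Theorem~\ref{TheoMain}, the infimum would still be $-\lambda k$, and no measure would attain it. The single integral in~\eqref{EqF} is thus what makes the theorem valid on all of $\Kset$. If instead $\lambda\notin\Kset$, the limit in~\eqref{EqLimit} is $-\infty$. Hence, the hypothesis of Theorem~\ref{TheoMain} is also necessary for a finite minimum.

\section{Conclusions and Remarks}\label{SecConclusions}

The Gibbs probability measure has been shown to be the unique solution to the ERM-RER problem for every $\sigma$-finite reference measure and every $\lambda\in\Kset$. No integrability condition is placed on the competing measures, and no result of~\cite{source} is used. In comparison with the proof in~\cite{source}, the Lagrangian, the differentiation under the integral sign, the first-order optimality condition, and the convexity theorem are all dispensed with.

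In the same generality, the change-of-measure proof has three steps:
$(a)$~setting aside the measures $P$ that are not absolutely continuous with respect to $\Gibbs$, which may exist by Corollary~\ref{CorEquivalence};
$(b)$~applying the chain rule for Radon-Nikodym derivatives to the others, to obtain $\Fz(P)=\lambda D\big(P\,\|\,\Gibbs\big)-\lambda k$; and
$(c)$~proving the information inequality with its equality case, either from Jensen's inequality or by integrating a scalar inequality as in \cite[Lemma~2.1]{leonardpath}.
The proof of Theorem~\ref{TheoMain} consists of one scalar inequality and one integration, like the second form of step $(c)$, and has no counterpart of steps $(a)$ and $(b)$. The content of step $(c)$ cannot be avoided by any proof, because it is a special case of the theorem (Corollary~\ref{CorInformation}).

Finally, where $p$ and $g$ are both positive, the two sides of~\eqref{EqPointwise} differ by $\lambda g\,(ue^{u}+1-e^{u})$, with $u=\log\frac{p}{g}$. The factor in parentheses is the expression whose sign Gibbs determined in~\cite{gibbs}, and the idea of a pointwise comparison is his. The integral in~\eqref{EqArea} makes that comparison without forming the ratio of the densities, which is why their zeros need no separate treatment.

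\appendices

\section{Proof of Lemma~\ref{LemmaFinite}}\label{AppFinite}

From~\eqref{EqG}, the equality $\lambda\,g\log g=-g\,\Lz-\lambda k\,g$ holds on $\mathcal{M}$. As $g\,\Lz$ is nonnegative and $g$ is integrable, integration yields
\begin{equation}
\lambda\KL{\Gibbs}{Q}=-\Rz\left(\Gibbs\right)-\lambda k.
\end{equation}
Therefore, at $P=\Gibbs$, the two terms of~\eqref{EqSum} are either both finite or equal to $+\infty$ and $-\infty$, respectively. This proves the first claim.

Assume now that $\mu\in\Kset$ and $\mu>\lambda$. The constant
\begin{equation}
C\triangleq\sup_{x\in[0,+\infty)}x\exp\left(-\left(\frac{1}{\lambda}-\frac{1}{\mu}\right)x\right)
\end{equation}
is finite, and $g\,\Lz\leqslant C\exp\left(-k-\frac{1}{\mu}\Lz\right)$ on $\mathcal{M}$. Thus,
\begin{equation}
\Rz\left(\Gibbs\right)\leqslant C\exp\left(\Kfun\left(-\frac{1}{\mu}\right)-k\right)<+\infty.
\end{equation}
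If $Q$ is finite, the integral in~\eqref{EqK} is at most $Q(\mathcal{M})$ for all $t<0$. Then $\Kset=(0,+\infty)$, which has no largest element.

\section{Proof of Lemma~\ref{LemmaSequence}}\label{AppSequence}

Since $Q$ is $\sigma$-finite, there exist measurable sets $\mathcal{B}_1\subseteq\mathcal{B}_2\subseteq\cdots$ of finite measure whose union is $\mathcal{M}$. Let
\begin{IEEEeqnarray}{rCl}
\mathcal{A}_m&\triangleq&\left\{\vt\in\mathcal{B}_m:\Lz(\vt)\leqslant m\right\},\mbox{ and}\\
Z_m&\triangleq&\int_{\mathcal{A}_m}\exp\left(-\frac{1}{\lambda}\Lz\right)\mathrm{d}Q\leqslant Q(\mathcal{B}_m).
\end{IEEEeqnarray}
The sets $\mathcal{A}_m$ increase to the set on which $\Lz$ is finite. By monotone convergence, $Z_m$ increases to $\exp\left(\Kfun\left(-\frac{1}{\lambda}\right)\right)\in(0,+\infty]$. For all $m$ large enough that $Z_m>0$, let $P_m$ have density $\frac{1}{Z_m}\exp\left(-\frac{1}{\lambda}\Lz\right)$ on $\mathcal{A}_m$ and zero elsewhere. Then $\Rz(P_m)\leqslant m$ and
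\begin{equation}
\lambda\KL{P_m}{Q}=-\Rz(P_m)-\lambda\log Z_m.
\end{equation}
Both terms of~\eqref{EqSum} are therefore finite at $P_m$, and $\Fz(P_m)=-\lambda\log Z_m$, which gives~\eqref{EqLimit}.

\end{document}
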